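# The Fit Complexity of Bregman Proximal Algorithms for Nonconvex Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints such as fairness can be imposed on an off-the-shelf learner by repeatedly fitting a weighted sum of the objective and the constraints, together with a proximal term. For difference-of-convex constraints, Lin and Deng (2023) bound the number of fits needed for an approximate Fritz John point by $O(\varepsilon^{-3})$. We determine how far this can be improved. With $m$ constraints, the optimal number of fits for deterministic algorithms is

$$\varepsilon^{-2}\min\{m,\ \varepsilon^{-2/3}\}$$

up to logarithmic factors. Thus the number of constraints multiplies the cost of nonconvexity, until the exponent saturates at $8/3$. The lower bound allows exact fits with arbitrary multipliers and proximal centers. It holds even though the objective and constraints are known in advance, and all of them are affine except one concave quadratic. For randomized algorithms we prove the same lower bound with $\sqrt m$ in place of $m$, so randomization cannot improve the exponent $8/3$.

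## 1 Introduction

Libraries such as XGBoost and LightGBM minimize a loss over a model class that the user never handles explicitly. Many applications also restrict the trained model, for instance by bounding the differences between the losses of several groups. Lin and Deng (2023) reduce such problems to a sequence of calls to the library, which we call *fits*. Their outer method, CBPR, creates $O(\varepsilon^{-2})$ strongly convex constrained subproblems. Their inner method, ABPP, solves each one by adjusting the multipliers and refitting. Their Theorem 2 states a total of $O(\varepsilon^{-3})$ fits for an approximate Fritz John (FJ) point.

Consecutive subproblems are close to each other and share the same $m$ multipliers. One might therefore hope to pay for the multipliers once and then track them, for a total of about $m+\varepsilon^{-2}$ fits. We show that this is impossible.

**Function constrained optimization.** Proximal point methods for nonconvex constraints were developed by Boob et al. (2023) and Ma et al. (2020). Jia and Grimmer (2022) obtained FJ guarantees without a constraint qualification. When there are few constraints, the multipliers can be found by cutting planes (Xu, 2022). Recently, Loginov et al. (2026) and Martínez-Rubio et al. (2026) obtained the rate $\tilde O(k^{-3})$ for Euclidean-smooth convex minimization over an $\ell_1$ ball. Our upper bound applies these known dual methods.

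**Lower bounds.** The $\varepsilon^{-2}$ barrier for stationary points is due to Carmon et al. (2020), and arXiv:2612.32206 gives a constrained counterpart. For smooth nonconvex-concave minimax problems, Wu et al. (2026) and Pan et al. (2026) prove first-order lower bounds of order $\varepsilon^{-3}$. Their instances give each stage of a chain its own block of dual variables. They do not address a fixed set of multipliers or an oracle that minimizes the Lagrangian. Peng et al. (2026) allow exact proximal steps, on one component of a finite sum at a time and under strong concavity. Kornowski and Shamir (2024) prove an $\tilde\Omega(\varepsilon^{-2/3})$ bound for matrix games over the simplex, which are convex problems.

We use several established devices. These are resisting oracles (Nemirovski and Yudin, 1983), random directions with flat regions (Woodworth and Srebro, 2016), and the random assignment of links of a chain to functions (Carmon et al., 2021; Peng et al., 2026).

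**Contributions.** We prove three results.

1. Deterministic algorithms need $\tilde\Omega(\varepsilon^{-2}\min\{m,\varepsilon^{-2/3}\})$ fits. This is the main result. The hard instance reuses the same constraints at every stage, and only its model class is hidden.

2. Randomized algorithms need $\tilde\Omega(\varepsilon^{-2}\min\{\sqrt m,\varepsilon^{-2/3}\})$ fits.

3. A modification of CBPR attains the first bound up to logarithmic factors, without a constraint qualification.

## 2 Background and preliminaries

Norms are Euclidean unless marked, $e_i$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. We write $[\cdot]_+$ for the positive part and $\mathcal N_{\mathcal X}$ for the normal cone. Lin and Deng use the distance $\mathbf D_{\mathbf W}(x,x')=\frac12\|\mathbf W(x-x')\|^2$. We take $\mathbf Wx$ as the variable, so that $\mathbf W=\mathbf I$. For boosting, this variable is the vector of training scores. The problem is

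$$\min_{x\in\mathcal X}\ \phi_0(x):=f(x)\quad\text{s.t.}\quad \phi_i(x):=g_i(x)-h_i(x)\le0,\quad i\in[m].\tag{2.1}$$

**Definition 1 (Problem class).** The class $\mathcal P(m,G,\Delta)$ consists of problems (2.1) in any dimension, with at most $m$ constraints, such that:

- $\mathcal X$ is compact and convex, and $f,g_i,h_i$ are finite convex functions;
- $\nabla h_i$ is $L_i$-Lipschitz for a given $L_i\in[0,1]$;
- the map $\Phi=(\phi_0,\dots,\phi_m)$ is $G$-Lipschitz on $\mathcal X$;
- a feasible $x^0$ is given, and $f(x^0)-\min_{\mathcal X}f\le\Delta$.

The bound $L_i\le1$ is a choice of scale. The Lipschitz condition is the one that ABPP places on the constraints, extended to include $f$.

**Definition 2 (Fit).** A fit takes $y\in\mathbb R_+^{m+1}$, a center $c$, and $\lambda>\sum_{i\ge1}y_iL_i$. It returns the exact minimizer over $\mathcal X$ of

$$Q(x)=\sum_{i=0}^m y_i\phi_i(x)+\frac\lambda2\|x-c\|^2 .$$

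An algorithm knows $x^0$ and all the functions, and it may compute without limit. It learns about the model class $\mathcal X$ only through fits. Each primal step of ABPP inside CBPR is a fit, because its proximal terms add up to one quadratic. Projections onto $\mathcal X$ and linearized proximal steps are also fits.

**Definition 3 (Approximate FJ point).** A feasible $x$ is an $\varepsilon$-FJ point with slack $\kappa\ge1$ if there are a probability vector $(y_0,\dots,y_m)$ and subgradients $d_i\in\partial\phi_i(x)$ with

$$\operatorname{dist}\Big(\sum_{i=0}^m y_id_i,\,-\mathcal N_{\mathcal X}(x)\Big)\le\varepsilon,\qquad \sum_{i=1}^m y_i|\phi_i(x)|\le\kappa\varepsilon^2 .$$

A point within distance $\varepsilon$ of such a point is an $(\varepsilon,\varepsilon)$-FJ point with slack $\kappa$. The default slack is $\kappa=1$.

The analysis of CBPR produces this certificate with $\kappa=1$. The definition given by Lin and Deng imposes complementarity one constraint at a time. We read it as $y_i|\phi_i(x)|\le\varepsilon^2$ for every $i$, since the printed formula has a subgradient in place of $\phi_i(x)$. Corollary 1 treats this weaker requirement.

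## 3 The Level Proximal Regularized Method

Fix a feasible center $\bar x$ and define the 1-strongly convex functions

$$\psi_0(x)=f(x)-f(\bar x)+\|x-\bar x\|^2,\qquad \psi_i(x)=\phi_i(x)+\|x-\bar x\|^2\quad(i\in[m]).$$

Their maximum is a regularized improvement function (see Sagastizábal and Solodov, 2005). Let $I=\{i\ge0:\psi_i(\bar x)\ge-G^2\}$, and let $Y$ be the set of probability vectors supported on $I$. For $y\in Y$, one fit gives

$$x(y)=\operatorname*{argmin}_{x\in\mathcal X}\sum_i y_i\psi_i(x),\qquad \ell_y(y')=\sum_i y_i'\psi_i(x(y)),\qquad H(y)=\ell_y(y).$$

Here $H$ is the dual function, and $\ell_y\ge H$ on $Y$.

**Algorithm 1.** Set $\bar x=x^0$ and $\delta=\varepsilon^2/16$.

1. Fit multipliers $y\in Y$ chosen by Rule A or Rule B below. After each fit, check steps 2 and 3.
2. If $H(y)\ge-2\delta$, output $\bar x$.
3. Suppose no $y'\in Y$ satisfies $\ell_y(y')\ge-\delta$ for all $y$ fitted at this center. Replace $\bar x$ by a convex combination of the points $x(y)$ at which $\max_{i\in I}\psi_i<-\delta$, and restart step 1.

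*Rule A.* Fit the centroid of the set of $y'\in Y$ with $\ell_y(y')\ge-2\delta$ for all $y$ fitted so far at this center.

*Rule B.* The Steiner point of a compact convex set $S$ is $\operatorname{st}(S)=\mathbb E[\xi\,\sigma_S(\xi)]$, where $\sigma_S$ is the support function and $\xi$ is standard Gaussian. Let $S_0=Y$ and fit $b_0=s_0=\operatorname{st}(Y)$. With $\alpha\in(0,1]$ as specified in Appendix B, round $k$ is:

- Fit $y^k=(1-\alpha)b_{k-1}+\alpha s_{k-1}$.
- Set $S_k=S_{k-1}\cap\{\ell_{y^k}\ge-\delta\}$ and $s_k=\operatorname{st}(S_k)$.
- Fit $(1-\alpha)b_{k-1}+\alpha s_k$. Let $b_k$ be whichever of this point and $b_{k-1}$ has the larger value of $H$.

Rule B is an accelerated level method (Lan, 2015) with Steiner centers, as in Loginov et al. (2026).

**Why is the exponent smaller than 3?** The dual function is smooth in the Euclidean norm, but FJ multipliers are normalized in the $\ell_1$ norm. The Euclidean multiplier step of ABPP makes no use of this difference, whereas Rule B does.

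**Theorem 1.** Let $0<\varepsilon\le G$. On $\mathcal P(m,G,\Delta)$, Algorithm 1 with the better of the two rules returns an $(\varepsilon,\varepsilon)$-FJ point using

$$O\Big(\Big(1+\frac{\Delta}{\varepsilon^2}\Big)\min\Big\{m,\Big(\frac G\varepsilon\Big)^{2/3}\Big\}\log\frac{4mG}{\varepsilon}\Big)$$

fits.

All proofs are in the appendix.

**Remark 1.** The theorem counts exact fits. It does not count the work of computing centroids or Steiner points.

## 4 Lower Bounds for Bregman Proximal Algorithms

In this section $c_0$ and $C_0$ are positive absolute constants. We assume $C_0\varepsilon^2\le\Delta\le G^2$ and $\kappa\ge1$.

**Theorem 2.** Suppose $N:=\min\{m,(G/(\kappa\varepsilon))^{2/3}\}\ge C_0$. Every deterministic algorithm that makes at most

$$c_0\,\frac{\Delta}{\varepsilon^2}\,\frac{N}{\log N}\tag{4.1}$$

fits fails to return an $(\varepsilon,\varepsilon)$-FJ point with slack $\kappa$ on some problem in $\mathcal P(m,G,\Delta)$.

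**Corollary 1.** Suppose complementarity is weakened to $y_i|\phi_i(x)|\le\varepsilon^2$ for every $i$. Then Theorem 2 holds with $N=\min\{m,\lfloor(G/\varepsilon)^{2/5}\rfloor\}$.

**Theorem 3.** Suppose $N:=\min\{\sqrt m,(G/(\kappa\varepsilon))^{2/3}\}\ge C_0$. For every randomized algorithm that makes at most (4.1) fits, there is a problem in $\mathcal P(m,G,\Delta)$ on which it returns an $(\varepsilon,\varepsilon)$-FJ point with slack $\kappa$ with probability at most $1/4$.

We now describe the hard instances, before rescaling. Fix integers $n\ge200$, $T\ge4n$ and $M\in[2n,n^3]$. Put $\theta=2^{-18}$ and $r=\theta\sqrt n/16$. The variable is $x=(w,z,t,u)\in\mathbb R^d\times\mathbb R^M\times\mathbb R\times\mathbb R$. The objective and the $2M+1$ constraints are

$$f=n^2u,\qquad \phi_\star=\theta n^2t-n^2u-\tfrac14\|w\|^2,\qquad \phi_i^\pm=4\kappa n^2\big(\pm z_i-\tfrac1n\big).\tag{4.2}$$

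We take $L_\star=1$ and $L_i^\pm=0$. For a compact convex set $\mathcal C\subset\mathbb R^d\times[0,T]^M$, the model class is the compact convex set

$$\mathcal X(\mathcal C)=\big\{x:\ q\le8z+t\mathbf 1\text{ for some }q\text{ with }(w,q)\in\mathcal C,\ \ z\le T\mathbf 1,\ \ 0\le t\le T,\ \ n^2|u|\le T\big\}.$$

Let $a_1,\dots,a_T\in\mathbb R^d$ be orthonormal, and put $v_0=0$ and $v_j=a_1+\dots+a_j$. Divide the indices $0,1,2,\dots$ into consecutive *phases* of length $n$. Each $j<T$ has a label $\pi(j)\in[M]$, and labels within a phase are distinct. Let $A_j$ be the set of labels not used before $j$ in its phase, so that $|A_j|>M-n$. The vectors $a_1,\dots,a_{n-1}$ and the labels of the first phase are fixed and public.

**Definition 4 (Chain).** The set $\mathcal C$ is a chain if the following hold.

- (C1) For each $j<T$, it contains a pair $(v_j,q)$ with $q\le e_{\pi(j)}+\frac j{n^2}\mathbf 1$. It also contains a pair $(v_T,q)$ with $q\le(\frac T{n^2}+\frac1n)\mathbf 1$.
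- (C2) For each $(w,q)\in\mathcal C$, there is a random index $J\in\{0,\dots,T\}$ with

$$\|w-\mathbb Ev_J\|\le\frac\theta T,\qquad \max_iq_i\ge\frac{\mathbb EJ}{n^2}+\max_{j<T}\Pr(J=j)-\frac2n .$$

**Why do exact fits not help?** A model is essentially a mixture of the points $v_j$, and $v_j$ puts a load on coordinate $\pi(j)$ of $z$. Keeping all loads small forces the mixture to spread over order $n$ indices. The concave term then rewards moving the rear of the mixture forward, so FJ points occur only at the end of the chain. We choose the labels so that a fit has almost no reason to go beyond the next index. Each fit then uncovers only $O(\log n)$ indices, while $T$ is of order $n\Delta/\varepsilon^2$.

**Remark 2.** The constant $L_\star=1$ is twice the curvature of $\phi_\star$. To make it exact, append a coordinate $p\in[0,1]$ and subtract $p^2/2$ from $\phi_\star$. This coordinate separates from every fit, and the proofs apply with $p$ held fixed. Peng et al. (2026) use a similar device.

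## 5 Consequences for Supervised Learning

**Few groups.** Pairwise loss parity among $k$ groups gives $m=k(k-1)$ constraints. For fixed $k$, Theorem 1 replaces $O(\varepsilon^{-3})$ by $O(\varepsilon^{-2}\log(1/\varepsilon))$.

**Many constraints.** Fix $G$ and $\Delta$. For the general formulation (2.1), no deterministic warm-start scheme removes the factor $m$ while $m\le\varepsilon^{-2/3}$. Once $m\ge\varepsilon^{-4/3}$, even randomized algorithms need $\tilde\Omega(\varepsilon^{-8/3})$ fits.

**GBM-based algorithms.** Each function in (4.2) is a sum of terms depending on one coordinate, as a training loss is. In Theorem 2 the model class is a polytope, that is, the convex hull of finitely many score vectors. The bounds concern a fixed proximal distance, as in CBPR. They do not cover methods that reweight that distance sample by sample, and we do not claim them for the logistic loss in particular.

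## 6 Conclusion

We have determined the deterministic fit complexity of (2.1) up to logarithmic factors, jointly in $m$, $G$, $\Delta$ and $\varepsilon$ over the range of Theorem 2. The exponent 3 of Lin and Deng can be lowered to $8/3$ and no further, with or without randomization.

Two gaps remain. For randomized algorithms and $m<(G/\varepsilon)^{4/3}$, our lower bound has $\sqrt m$ where the upper bound has $\min\{m,(G/\varepsilon)^{2/3}\}$. Under the weaker complementarity condition, our bounds match for $m\le(G/\varepsilon)^{2/5}$, and for larger $m$ they place the exponent between $12/5$ and $8/3$.

## References

- D. Boob, Q. Deng, G. Lan (2023). Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Math. Program.*
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke (2020). Chasing nested convex bodies nearly optimally. *SODA.*
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
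- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT.*
- B. Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- Z. Jia, B. Grimmer (2022). First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927.
- G. Kornowski, O. Shamir (2024). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- G. Lan (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*
- Z. Lin, Q. Deng (2023). GBM-based Bregman proximal algorithms for constrained learning. arXiv:2308.10767.
- T. Loginov et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- R. Ma, Q. Lin, T. Yang (2020). Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints. *ICML.*
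- D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina (2026). Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- S. Pan, T. Zheng, J. Li (2026). Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
- Y. Peng, Z. Tang, W. Jia (2026). On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.
- C. Sagastizábal, M. Solodov (2005). An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. *SIAM J. Optim.*
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS.*
- Q. Wu, Z. Gu, J. Yang (2026). Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.
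- Y. Xu (2022). First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. *SIAM J. Optim.*
- The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness (2026). arXiv:2612.32206.

## A Auxiliary Lemmas

The first lemma is a form of the movement bound of Bubeck et al. (2020). We include a short proof.

**Lemma 1.** Let $S_0\supseteq\dots\supseteq S_K$ be nonempty compact convex sets of probability vectors in $\mathbb R^{m+1}$. Then $s_k=\operatorname{st}(S_k)$ lies in $S_k$, and

$$\sum_{k=1}^K\|s_k-s_{k-1}\|\le8\sqrt{\ln(2K)\ln(2m+2)} .$$

*Proof.* Gaussian integration by parts gives $s_k=\mathbb E\nabla\sigma_{S_k}(\xi)\in S_k$. Let $\nu_k$ be a unit vector in the direction of $s_{k-1}-s_k$. The differences $\sigma_{S_{k-1}}(\xi)-\sigma_{S_k}(\xi)$ are nonnegative and sum to at most $2\|\xi\|_\infty$. Hence

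$$\sum_k\|s_k-s_{k-1}\|=\mathbb E\sum_k\langle\xi,\nu_k\rangle\big(\sigma_{S_{k-1}}(\xi)-\sigma_{S_k}(\xi)\big)\le2\,\mathbb E\big[\|\xi\|_\infty\max_k|\langle\xi,\nu_k\rangle|\big].$$

Any $K$ standard normal variables satisfy $\mathbb E\max_kZ_k^2\le4\ln(2K)$, by Jensen's inequality and $\mathbb Ee^{Z^2/4}=\sqrt2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** Let $\mathcal C$ be a chain. Every $r$-FJ point with slack $\kappa$ of (4.2) on $\mathcal X(\mathcal C)$ satisfies $\langle w,a_l\rangle\ge3/8$ for all $l\in[T]$.

*Proof.* Let $x=(w,z,t,u)$ be such a point, with multipliers $y$ and weighted gradient $V$. Then

$$\langle V,x'-x\rangle\ge-r\|x'-x\|\qquad\text{for all }x'\in\mathcal X(\mathcal C).\tag{A.1}$$

Feasibility gives $\|z\|_\infty\le1/n$.

*Step 1: $y_0+y_\star\ge1/2$.* The point $x'=(w,0,\min\{t+8/n,T\},u)$ lies in $\mathcal X(\mathcal C)$, and $\|x'-x\|\le(\sqrt M+8)/n\le2\sqrt n$. Moreover,

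$$\langle\nabla\phi_i^\pm,x'-x\rangle=-4\kappa n+|\phi_i^\pm(x)|.$$

If $y_0+y_\star<1/2$, then $\langle V,x'-x\rangle\le8\theta n-2\kappa n+\kappa r^2\le-n$. This contradicts (A.1), since $2r\sqrt n<n$.

*Step 2: a lower bound on $t$.* Take $q$ from the definition of $\mathcal X(\mathcal C)$ and $J$ from (C2). If $\Pr(J=T)\ge1/2$, then $\langle w,a_l\rangle\ge1/2-\theta/T$ for all $l$, and we are done. Assume otherwise.

Let $k<T$ be the largest index with $\Pr(J\ge k)\ge1/2$, and put $D=\mathbb E[k-J]_+$. We have $\Pr(J\le k)>1/2$, and Markov's inequality gives $\Pr(k-J>4D)\le1/4$. So some integer in $[k-4D,k]$ has probability at least $1/(16D+4)$. By (C2),

$$t\ge\max_iq_i-\frac8n\ge\frac{\mathbb EJ}{n^2}+\frac1{16D+4}-\frac{10}n .\tag{A.2}$$

*Step 3: a comparison point.* Let $U$ be uniform on $\{0,\dots,n-1\}$ and independent of $J$. Put

$$J'=\min\{\max\{J,k\}+U,\ T\},\qquad w'=\mathbb Ev_{J'} .$$

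Then $J'\ge\max\{J,k\}$ and $\mathbb EJ'\le\mathbb EJ+D+n$. Any $n$ consecutive indices use each label at most twice. By (C1) and convexity, $\mathcal C$ therefore contains a pair $(w',q')$ with

$$q'\le\Big(\frac{\mathbb EJ'}{n^2}+\frac3n\Big)\mathbf 1\le\Big(\frac{\mathbb EJ+D}{n^2}+\frac4n\Big)\mathbf 1 .$$

Define

$$\tau=\frac D{n^2}+\frac{22}n-\frac1{16D+4},\qquad t'=\min\{t+\tau,T\},\qquad\gamma=\frac{\theta(D+n)}2,$$

and let $x'=(w',z,t',u-\gamma/n^2)$. By (A.2) and $\mathbb EJ+D\le T$, we have $t'\ge(\mathbb EJ+D)/n^2+12/n$. Hence $q'\le8z+t'\mathbf 1$. Feasibility of $x$ gives $n^2u\ge-\|w\|^2/4\ge-T/2$, and $\gamma\le\theta T$. Thus $x'\in\mathcal X(\mathcal C)$.

*Step 4: descent.* In the basis $(a_l)$, the vector $\hat w=\mathbb Ev_J$ has coordinates $\hat w_l=\Pr(J\ge l)$. We have $0\le\hat w_l\le w'_l\le1$ for all $l$. For $l\le k$ we also have $w_l'=1$ and $\hat w_l\ge1/2$. Therefore

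$$\langle\hat w,w'-\hat w\rangle\ge\frac12\sum_{l\le k}(1-\hat w_l)=\frac D2,\qquad\|w'-\hat w\|^2\le\mathbb EJ'-\mathbb EJ\le D+n .$$

Since $\|w-\hat w\|\le\theta/T$ and $\|\hat w\|,\|w'\|\le\sqrt T$, it follows that $\langle w,w'-w\rangle\ge D/2-\theta$. Also,

$$\|x'-x\|\le\big(\sqrt{D+n}+1\big)+\Big(\frac D{n^2}+1\Big)+\frac\gamma{n^2}\le\frac{3(D+n)}{\sqrt n}.\tag{A.3}$$

Along $x'-x$, the derivative of $f$ is $-\gamma$ and that of each $\phi_i^\pm$ is zero. For $\phi_\star$,

$$\langle\nabla\phi_\star(x),x'-x\rangle+\gamma\le\theta n^2\tau+2\gamma-\frac D4+\frac\theta2\le24\theta n-\frac D8-\frac{\theta n^2}{16D+4}\le0 .$$

The last inequality is immediate if $16D+4\le n/24$. Otherwise $D\ge n/768$, and then $D/8\ge24\theta n$.

Step 1 now gives $\langle V,x'-x\rangle\le-\theta(D+n)/4$. But (A.1) and (A.3) give $\langle V,x'-x\rangle\ge-3\theta(D+n)/16$, a contradiction. ∎

**Lemma 3.** Suppose $2M+1\le m$, $\Delta\le G^2$, and

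$$n\le\Big(\frac{\theta G}{192\kappa\varepsilon}\Big)^{2/3},\qquad T=\Big\lfloor\frac{\theta^2n\Delta}{1024\,\varepsilon^2}\Big\rfloor .$$

An algorithm that finds $(\varepsilon,\varepsilon)$-FJ points on $\mathcal P(m,G,\Delta)$ yields one that finds $(r,r)$-FJ points of (4.2) on every chain. The slack, the number of fits and the success probability are unchanged.

*Proof.* By (C1), the public point $x^0=(\frac1n\sum_{j<n}v_j,\,0,\,2/n,\,T/n^2)$ is feasible. Its objective gap is at most $2T$. On $\mathcal X(\mathcal C)$, the squared operator norm of the Jacobian of $\Phi$ is at most $3n^4+\|w\|^2/4+32\kappa^2n^4$. So $\Phi$ is $(6\kappa n^2+\sqrt T)$-Lipschitz there.

Let $\beta=\varepsilon/r$. Replace each function $\phi$ by $\beta^2\phi(\cdot/\beta)$, the model class by $\beta\mathcal X(\mathcal C)$, and $x^0$ by $\beta x^0$. This preserves the constants $L_i$ and maps fits to fits. It identifies $(r,r)$-FJ points with $(\varepsilon,\varepsilon)$-FJ points of the same slack. The new gap is at most $2\beta^2T\le\Delta$. The new Lipschitz constant is at most $96\kappa\varepsilon n^{3/2}/\theta+\sqrt\Delta/2\le G$. ∎

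In both lower bounds we take $n=\lfloor(\theta/192)^{2/3}N\rfloor$, and $T$ as in Lemma 3. For $C_0$ large, $n\ge200$ and $T\ge4n$. For $c_0$ small, it then suffices to defeat algorithms that make at most

$$K=\Big\lfloor\frac{T-2n-3}{\log_2(8n)}\Big\rfloor\tag{A.4}$$

fits. We will use the following form of a fit for (4.2), which follows from $y_\star<\lambda$:

$$Q(x)=\lambda'\|w\|^2-\lambda\langle c_w,w\rangle+\frac\lambda2\|(z,t,u)\|^2+\text{an affine function of }(z,t,u),\qquad\lambda'\ge\frac\lambda4 .\tag{A.5}$$

Here $c_w$ is the $w$-block of the center.

## B Proof of Theorem 1

**Lemma 4.** For $y,y'\in Y$, we have $\|x(y)-\bar x\|\le G$, $H(y)\ge-2G^2$, and

$$H(y')\ge\ell_y(y')-\frac{G^2}2\|y'-y\|^2 .$$

*Proof.* Since $\|y\|\le1$, every $x\in\mathcal X$ satisfies

$$\sum_iy_i\big(\psi_i(x)-\psi_i(\bar x)\big)\ge\|x-\bar x\|^2-G\|x-\bar x\|.$$

The left side is nonpositive at $x(y)$, and the right side is at least $-G^2/4$. This gives the first two claims. By strong convexity and $\sum_i(y'_i-y_i)=0$,

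$$\sum_iy_i'\psi_i(x)-\ell_y(y')\ge\tfrac12\|x-x(y)\|^2+\langle y'-y,\Phi(x)-\Phi(x(y))\rangle\ge-\tfrac{G^2}2\|y'-y\|^2 .$$

Minimizing over $x$ gives the third claim. ∎

**Lemma 5.** Let $\Lambda=\ln(4mG/\varepsilon)$. At any center, step 2 or step 3 applies after $O(m\Lambda)$ fits under Rule A, and after $O((G/\varepsilon)^{2/3}\Lambda)$ fits under Rule B.

*Proof.* If $Y$ is a single point, one fit suffices. Otherwise, suppose that neither step has applied.

*Rule A.* Each fitted centroid has $\ell_y(y)<-2\delta$, so its own cut removes it. By Grünbaum (1960), a halfspace that excludes the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

Since step 3 does not apply, some $y^\circ\in Y$ has $\ell_y(y^\circ)\ge-\delta$ for every fitted $y$. As $\ell_y\ge-2G^2$ on $Y$, the remaining set contains $(1-\eta)y^\circ+\eta Y$ with $\eta=\delta/(2G^2)$. Its relative volume is at least $\eta^m$, which allows only $O(m\Lambda)$ fits.

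*Rule B.* Let $P=\lceil C_1(G/\varepsilon)^{2/3}\Lambda\rceil$ and $\alpha=\ln(4G^2/\delta)/P$. By Lemma 1, at least $P$ of the first $2P$ rounds satisfy

$$\|s_k-s_{k-1}\|^2\le64\ln(4P)\ln(2m+2)/P^2 .$$

For a large absolute constant $C_1$, we have $\alpha\le1$, and these rounds satisfy $\alpha G^2\|s_k-s_{k-1}\|^2\le\delta$. In such a round, Lemma 4 gives

$$H(b_k)\ge(1-\alpha)\ell_{y^k}(b_{k-1})+\alpha\,\ell_{y^k}(s_k)-\frac{\alpha\delta}2\ge(1-\alpha)H(b_{k-1})-\frac{3\alpha\delta}2 .$$

Thus $\Gamma_k=-3\delta/2-H(b_k)$ satisfies $\Gamma_k\le(1-\alpha)\Gamma_{k-1}$ in these rounds, and it never increases. Hence $\Gamma_{2P}\le2G^2e^{-\alpha P}=\delta/2$, and step 2 applies. ∎

*Main proof of Theorem 1.* When step 3 applies, the minimax theorem gives a convex combination of the fitted $\ell_y$ that is below $-\delta$ on all of $Y$. By convexity, the same combination of the points $x(y)$ has $\psi_i<-\delta$ for all $i\in I$. It lies within distance $G$ of $\bar x$, so it also satisfies the constraints outside $I$. The new center is therefore feasible, and $f$ decreases by more than $\delta$. There are at most $1+\Delta/\delta$ centers, and Lemma 5 bounds the cost of each.

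When step 2 applies, $\Psi=\max_{0\le i\le m}\psi_i$ satisfies $\min_{\mathcal X}\Psi\ge-2\delta$ and $\Psi(\bar x)=0$. Its minimizer $\hat x$ is feasible, and strong convexity gives $\|\hat x-\bar x\|^2\le4\delta=\varepsilon^2/4$.

The optimality condition at $\hat x$ provides a probability vector $y$, supported on the indices that attain $\Psi(\hat x)$, and subgradients $d_i\in\partial\phi_i(\hat x)$ with

$$\sum_iy_id_i+2(\hat x-\bar x)\in-\mathcal N_{\mathcal X}(\hat x).$$

For $i\ge1$ in the support of $y$, we have $0\ge\phi_i(\hat x)\ge-6\delta\ge-\varepsilon^2$. So $\hat x$ is an $\varepsilon$-FJ point within distance $\varepsilon$ of $\bar x$. ∎

## C Proof of Theorem 2

Take $M=2n$ and $d=2T$. Put $p_j=\lfloor j/n\rfloor/n$, and define

$$q^j=e_{\pi(j)}+p_j\mathbf 1,\qquad\Omega_j=\{\omega+p_j\mathbf 1:\ \omega\text{ is a probability vector supported on }A_j\}.$$

Every element of $\Omega_{j+1}$ is coordinatewise at least some element of $\Omega_j$. Within a phase, this holds because $\Omega_{j+1}\subseteq\Omega_j$. Between phases, it holds because $p_{j+1}=p_j+1/n$ and the uniform vector on $A_j$ has entries below $1/n$.

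We build the chain while the algorithm runs. Start with $\mathcal C_{n-1}=\operatorname{conv}\{(v_j,q^j):j<n\}$. With a fit $Q$ pending, step $j\ge n$ is as follows.

1. Choose a unit vector $a_j$ orthogonal to the earlier $a_l$ and to $c_w$ for every fit so far, including the pending one. Let $\mathcal R_j=\operatorname{conv}(\mathcal C_{j-1}\cup(\{v_j\}\times\Omega_j))$.

2. Let $x_j=(w,z,t,u)$ minimize $Q$ over $\mathcal X(\mathcal R_j)$. Write a pair that certifies its membership as
$$(w,q)=(1-s_j)(w^\circ,q^\circ)+s_j(v_j,\ \omega+p_j\mathbf 1),\qquad(w^\circ,q^\circ)\in\mathcal C_{j-1}.$$
Note that $s_j=\langle w,a_j\rangle$.

3. Let $\Pi$ set to zero the coordinates $l$ with $z_l\ge T/8$. For $i\in A_j$, obtain $x^{(i)}$ from $x_j$ by adding $\frac{s_j}8\Pi(e_i-\omega)$ to $z$. Choose $\pi(j)\in A_j$ to minimize $Q(x^{(i)})$.

4. If $s_j>1/n$, set $\mathcal C_j=\operatorname{conv}(\mathcal C_{j-1}\cup\{(v_j,q^j)\})$ and keep the fit pending. Otherwise set $\mathcal C_j=\operatorname{conv}(\mathcal C_{j-1}\cup\{(v_j,q^j),(w,q)\})$ and answer the fit with $x_j$.

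When the algorithm stops, choose the remaining orthonormal $a_j$ orthogonal to the $w$-blocks of all centers and of the output. Choose the remaining labels arbitrarily from the sets $A_j$, and add the pairs $(v_j,q^j)$ one at a time. For the last pair, let $q^T\in\Omega_T$ have uniform $\omega$. Define $\mathcal R_j$ for these indices by the same formula. Then $\mathcal C_{j-1}\subseteq\mathcal C_j\subseteq\mathcal R_j$ for all $j\ge n$.

**Lemma 6.** Each fit is answered within $\log_2n$ steps. Each answer is the exact minimizer of its fit over $\mathcal X(\mathcal C_T)$.

*Proof.* Deleting the $a_{j+1}$-component of $w$ maps $\mathcal X(\mathcal R_{j+1})$ into $\mathcal X(\mathcal R_j)$. Indeed, the deletion fixes $\mathcal C_j\subseteq\mathcal R_j$ and sends $v_{j+1}$ to $v_j$, and a load in $\Omega_{j+1}$ can be lowered to one in $\Omega_j$. By (A.5) and the choice of $a_{j+1}$, deleting a component of size $s$ lowers $Q$ by at least $\lambda s^2/4$. This holds for every fit $Q$ posed before $a_{j+1}$ was chosen.

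Suppose $Q$ is answered at step $j$. Repeated deletion maps any point of $\mathcal X(\mathcal C_T)$ into $\mathcal X(\mathcal R_j)$ without increasing $Q$. Since $x_j\in\mathcal X(\mathcal C_j)\subseteq\mathcal X(\mathcal C_T)$, it is the exact minimizer.

Suppose instead that $Q$ is still pending after step $j$. One deletion gives

$$Q(x_{j+1})\ge Q(x_j)+\frac\lambda4s_{j+1}^2 .$$

For an upper bound, note that $\mathcal C_j$ contains $(w,\ q+s_j(e_{\pi(j)}-\omega))$. This pair certifies that $x^{(\pi(j))}\in\mathcal X(\mathcal C_j)$. In coordinates with $z_l<T/8$, the change in $8z_l$ equals the change in the load, and $z_l$ stays below $T$. In the other coordinates, $8z_l+t\ge T$ already covers every load.

Now draw $i$ from $\omega$. The perturbation $x^{(i)}-x_j$ has mean zero and mean squared norm at most $s_j^2/64$. By (A.5),

$$Q(x_{j+1})\le Q(x^{(\pi(j))})\le\mathbb E_{i\sim\omega}Q(x^{(i)})\le Q(x_j)+\frac\lambda{128}s_j^2 .$$

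Hence $s_{j+1}\le s_j/4$. Since every $s_j\le1$, the fit is answered within $1+\lceil\log_4n\rceil\le\log_2n$ steps. ∎

**Lemma 7.** The set $\mathcal C_T$ is a chain.

*Proof.* We have $j/n^2-1/n\le p_j\le j/n^2$, which gives (C1).

The set $\mathcal C_T$ lies in the convex hull of the sets $\{v_k\}\times\Omega_k$. The $v_k$ are affinely independent, so each of its pairs has $w=\mathbb Ev_J$ for a unique law of $J$, and this law is affine in $w$. Fix $j<T$ and consider the affine function

$$\chi(w,q)=q_{\pi(j)}-\mathbb Ep_J-\Pr(J=j).$$

It is nonnegative on $\{v_k\}\times\Omega_k$ for $k\ne j$, and hence on $\mathcal C_{j-1}$ if $j\ge n$. It vanishes at $(v_j,q^j)$ and is at least $-1$ on $\{v_j\}\times\Omega_j$.

A pair recorded as an answer at step $j$ puts weight at most $1/n$ on the last set, so it has $\chi\ge-1/n$. Pairs added later are convex combinations of earlier pairs and points of $\{v_k\}\times\Omega_k$ with $k>j$. Therefore $\chi\ge-1/n$ on $\mathcal C_T$, which gives (C2). ∎

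*Main proof of Theorem 2.* The instance has $4n+1\le m$ constraints. By Lemma 6 and (A.4), the algorithm stops before step $T-n$, and all its answers are correct for $\mathcal X(\mathcal C_T)$. The $w$-block of its output is orthogonal to the last $n$ vectors $a_l$. By Lemmas 2 and 7, the output is at distance at least $3\sqrt n/8>r$ from every $r$-FJ point with slack $\kappa$. Lemma 3 completes the proof. ∎

## D Proof of Corollary 1

On a problem with at most $N$ constraints, the weaker condition implies Definition 3 with $\kappa=N$. The inequality $N\le(G/\varepsilon)^{2/5}$ gives $N\le(G/(N\varepsilon))^{2/3}$. Apply Theorem 2 to $\mathcal P(N,G,\Delta)\subseteq\mathcal P(m,G,\Delta)$ with $\kappa=N$. ∎

## E Proof of Theorem 3

Take $M=9n^2$, $\zeta=\theta/T^2$ and $d=T+\lceil2\zeta^{-2}\ln(16T^2)\rceil$. Extend $a_1,\dots,a_{n-1}$ to a uniformly random orthonormal sequence $a_1,\dots,a_T$. Independently, draw $\pi(j)$ uniformly from $A_j$ for $j=n,\dots,T-1$ in turn.

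In this section, let $\mathcal R_j$ be the set of pairs $(w,q)$ with $q\le T\mathbf 1$ for which some random index $J\in\{0,\dots,j\}$ satisfies

$$\|w-\mathbb Ev_J\|\le\zeta(T-\mathbb EJ),\qquad q\ge\frac{\mathbb EJ}{n^2}\mathbf 1+\sum_{i<j}\Big[\Pr(J=i)-\frac1n\Big]_+e_{\pi(i)}.\tag{E.1}$$

Expectations involving $J$ are over $J$ alone. The sets $\mathcal R_j$ are compact and convex, and (E.1) shows directly that $\mathcal R_T$ is a chain. The model class is $\mathcal X(\mathcal R_T)$.

We simulate the algorithm in steps $j=n,\dots,T-n-1$. With a fit $Q$ pending, let $x_j$ minimize $Q$ over $\mathcal X(\mathcal R_j)$. Let $s_j$ be the least value of $\Pr(J=j)$ among the $J$ that certify $x_j\in\mathcal X(\mathcal R_j)$. If $s_j\le1/n$, answer the fit with $x_j$. Otherwise keep it pending. Define

$$\nu^j=\nabla_wQ(x_j),\qquad\mu^j=\tfrac18[\nabla_zQ(x_j)]_+,\qquad\rho_j=\frac38+\frac{n^2\mu^j_{\pi(j)}}{\|\mu^j\|_1},$$

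with $0/0=0$. The vectors $\nu^j$ and $\mu^j$ depend only on the algorithm's seed, on $a_1,\dots,a_j$, and on the labels before $j$. Let $\mathcal E_j$ be the event that $|\langle\nu^j,a_l\rangle|\le\zeta\|\nu^j\|$ for all $l>j$.

**Lemma 8.** Suppose $\mathcal E_j$ holds. If $s_j\le1/n$, then $x_j$ minimizes $Q$ over $\mathcal X(\mathcal R_T)$. If $s_j>1/n$ and step $j+1$ is performed, then $s_{j+1}\le\rho_js_j$.

*Proof.* We drop the superscripts on $\nu$ and $\mu$. Let $k>j$, and let $x=(w,z,t,u)\in\mathcal X(\mathcal R_k)$ be certified by $J$. Put $\tilde J=\min\{J,j\}$ and $b=\mathbb E[J-j]_+$. Obtain $\tilde x$ from $x$ by setting

$$\tilde w=w-\mathbb Ev_J+\mathbb Ev_{\tilde J}-\zeta b\,\frac{\nu}{\|\nu\|}$$

and lowering $z_i$ by $b/(8n^2)$ whenever $\mu_i>0$. By (E.1), $\tilde J$ certifies that $\tilde x\in\mathcal X(\mathcal R_j)$. On $\mathcal E_j$,

$$\langle\nu,\tilde w-w\rangle=-\sum_{l>j}\Pr(J\ge l)\langle\nu,a_l\rangle-\zeta b\|\nu\|\le0 .$$

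Optimality of $x_j$ gives $\langle\nabla Q(x_j),\tilde x-x_j\rangle\ge0$, and therefore $\langle\nabla Q(x_j),x-x_j\rangle\ge b\|\mu\|_1/n^2$. By (A.5),

$$Q(x)\ge Q(x_j)+\frac{b\|\mu\|_1}{n^2}+\frac\lambda4\|x-x_j\|^2.\tag{E.2}$$

If $s_j\le1/n$, then $x_j\in\mathcal X(\mathcal R_T)$, and (E.2) with $k=T$ proves the first claim.

Now let $s_j>1/n$. Raise the coordinate $z_{\pi(j)}$ of $x_j$ by $s_j/8$, stopping at $T$ if necessary. The resulting point lies in $\mathcal X(\mathcal R_{j+1})$, and its value is at most $Q(x_j)+s_j\mu_{\pi(j)}+\lambda s_j^2/128$. Applying (E.2) to $x_{j+1}$, for which $b=s_{j+1}$, gives

$$\frac{s_{j+1}\|\mu\|_1}{n^2}+\frac\lambda4\|x_{j+1}-x_j\|^2\le s_j\mu_{\pi(j)}+\frac\lambda{128}s_j^2 .$$

If $\|x_{j+1}-x_j\|>s_j/4$, this forces $\mu\ne0$ and $s_{j+1}\le s_jn^2\mu_{\pi(j)}/\|\mu\|_1$. Otherwise, compare the $a_{j+1}$-components of the two points. By (E.1) they are within $\zeta T$ of $s_{j+1}$ and of $0$ respectively, so $s_{j+1}\le s_j/4+2\zeta T\le3s_j/8$. ∎

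*Main proof of Theorem 3.* The instance has $18n^2+1\le m$ constraints. Say that the simulation *overflows* if it performs all $T-2n$ steps. If it does not overflow, let $\bar w$ be the $w$-block of the output. Let $\mathcal E$ be the event that $\mathcal E_j$ holds at every performed step and that, if there is no overflow, $|\langle\bar w,a_l\rangle|\le\zeta\|\bar w\|$ for all $l>T-n$.

Given the seed, the labels and $a_1,\dots,a_j$, each later $a_l$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By the standard bound for spherical caps, each inequality in $\mathcal E$ fails with probability at most $2e^{-(d-T)\zeta^2/2}$. There are at most $T^2$ inequalities, so $\Pr(\mathcal E^c)\le1/8$.

We next bound the probability of overflow. Set $\rho_j=1/2$ for steps that are not performed. Since $|A_j|\ge8n^2$, the conditional mean of $\rho_j$ given the seed, all the $a_l$ and the earlier labels is at most $1/2$. Hence

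$$\mathbb E\prod_{j=n}^{T-n-1}\rho_j\le2^{-(T-2n)}.$$

On $\mathcal E$, consider a fit that occupies steps $j_0,\dots,j_1$. If $j_1>j_0$, then $s_{j_1-1}>1/n$, and Lemma 8 gives $\prod_{j=j_0}^{j_1-2}\rho_j>1/n$. Every $\rho_j$ is at least $3/8$, so in all cases $\prod_{j=j_0}^{j_1}\rho_j\ge1/(8n)$. An overflow on $\mathcal E$ therefore makes the full product at least $(8n)^{-K}$. By Markov's inequality and (A.4), this has probability at most

$$(8n)^K\,2^{-(T-2n)}\le\frac18 .$$

So with probability at least $3/4$, the event $\mathcal E$ holds and there is no overflow. By Lemma 8, the simulation then coincides with the true run.

If $\|\bar w\|>2\sqrt T$, the output is at distance at least $\sqrt T-1>r$ from the model class. Otherwise $|\langle\bar w,a_l\rangle|\le1/8$ for the last $n$ indices. Lemma 2 then puts the output at distance at least $\sqrt n/4>r$ from every $r$-FJ point with slack $\kappa$.

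The success probability, averaged over the random instance, is thus at most $1/4$. The same bound holds for some fixed instance, and Lemma 3 completes the proof. ∎
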